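# Generic Initial-Value Privacy of Noisy Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what an eavesdropper learns about the initial state of a known discrete-time nonlinear network from the distribution of its outputs, when some initial values are public. Process noise enters at an arbitrary set of nodes. All noises are additive and independent and have exponential moments, and the process noises have no atoms. We first prove that, for almost every smooth perturbation of the dynamics that respects the graph, two initial states are indistinguishable exactly when their trajectories agree on a cut of the time-expanded graph that the noise has not reached. Process noise therefore never improves the intrinsic privacy of such a network, and arbitrarily weak noise can destroy it. Next, we show that at almost every initial state the eavesdropper learns exactly the values on one canonical minimum cut. A node's initial value is uniquely determined, confined to a countable set, or free to vary in an interval, according as it lies in all, some, or none of the minimum cuts. Finally, when every node is noisy and the whole output is observed for long enough, the conditions reduce to bipartite matching. In that case the condition for an interval of alternatives already holds with one generic linear and one generic quadratic weight per edge.

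## 1. Introduction

The initial values of a networked system often hold private data, such as the demands of users in a grid or the inputs to a distributed computation. The usual protection is to add noise, either to the released signals [2] or to the signals that drive the node updates [3, 4].

Wang, Manchester, Trumpf and Shi [1] asked what remains private when a system is run many times from the same initial state, so that the eavesdropper learns the output distribution. They called this *intrinsic initial-value privacy*. For linear networks they gave rank conditions for the privacy of a node when the initial values of some other nodes are disclosed. They proved that the answer is generically determined by the graph, and left open the problem of finding topological conditions.

In the linear theory the noise has no effect on intrinsic privacy, because the initial state only translates the output distribution. In a nonlinear network the initial state also changes the shape of that distribution. A scalar link that transmits one number without noise may then transmit a whole probability law.

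In this paper, we find topological conditions for intrinsic privacy in generic nonlinear networks, with arbitrary sets of noisy nodes, disclosed nodes and eavesdropped readings. Under the noise assumptions and the notion of genericity in Section 2.1, the results are as follows.

- For almost all dynamics and **all** pairs of initial states, indistinguishability is equivalent to agreement on a cut that the noise has not reached (Theorem 1). For example, consider a strongly connected aperiodic network with an injective update map and one noisy node. The law of one sufficiently late scalar reading determines its entire initial state.
- At almost every initial state, the eavesdropper learns exactly the values on the last minimum cut (Theorem 2). One maximum-flow computation then sorts the nodes into three privacy classes (Theorem 3). These statements are global, since the alternative initial state ranges over all of $\mathbb R^n$.
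- With noise at all $n$ nodes and all readings eavesdropped up to time $n$, the conditions become matching conditions. The condition for an interval of alternatives then also holds in the finite-dimensional family obtained by adding a quadratic weight to each edge of the model of [1] (Theorem 4).

Exactly linear networks are exceptional in these families, and we do not solve the topological problem for them.

Section 2 states the problem. Section 3 treats the initial state as a whole, Section 4 treats individual nodes, and Section 5 concludes. The proofs are in the Appendix.

**Notations.** We write $z_I$ for the subvector of $z$ indexed by $I$, $e_i$ for the $i$-th unit vector, and $\mathrm i$ for the imaginary unit. A random variable is *atomless* if it takes each value with probability zero. A path may consist of one vertex. A vertex is not counted among its own ancestors or descendants.

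## 2. Problem Statement

### 2.1 Initial-Value Privacy for Nonlinear Networks

Let $V=\{1,\dots,n\}$ be the network nodes and $V_S$ a disjoint finite set of sensors. Each $v\in V\cup V_S$ has a set $\mathcal N_v\subseteq V$ of in-neighbors, and self-loops are allowed. We consider

$$
\begin{aligned}
x_{v,t}&=f_v(x_{\mathcal N_v,t-1})+\sigma_{v,t}\nu_{v,t}, && v\in V,\ 1\le t\le T,\\
y_{s,t}&=f_s(x_{\mathcal N_s,t})+\omega_{s,t}, && s\in V_S,\ 0\le t\le T,
\end{aligned}\tag{1}
$$

with scalar node states and initial state $x=(x_{v,0})_{v\in V}$. A set $R\subseteq V$ of noisy nodes is given. The amplitudes satisfy $\sigma_{v,t}>0$ for $v\in R$ and $\sigma_{v,t}=0$ otherwise.

Throughout, the variables $\nu_{v,t},\omega_{s,t}$ are independent with fixed laws, and each has a moment generating function that is finite near zero. The $\nu_{v,t}$ are atomless. Gaussian, Laplace and uniform noises qualify, and $\omega$ may be zero.

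The eavesdropper knows the model and the values $x_P$ on a *public disclosure set* $P\subseteq V$. In each of many independent runs from $x$, it records the readings $y_{s,t}$ indexed by a set $O\subseteq V_S\times\{0,\dots,T\}$. We speak of *full eavesdropping* when $O$ contains every reading.

**Definition 1.** Two initial states are *indistinguishable*, written $x\sim x'$, if $x_P=x'_P$ and the vector $y_O$ has the same law under both. The *candidate set* of node $i$ is
$$\mathcal C_i(x)=\{x'_i: x'\sim x\}.$$
Node $i$ is *exposed* at $x$ if $\mathcal C_i(x)=\{x_i\}$. It is *hidden* at $x$ if $\mathcal C_i(x)$ contains an open interval around $x_i$.

Intrinsic privacy in the sense of [1] means that node $i$ is not exposed at any $x$. In a linear network a node is either exposed everywhere or hidden everywhere. In a nonlinear network the answer can depend on $x$, so our statements about individual nodes concern almost every $x$.

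We define genericity in the manner of prevalence [6]. Fix *nominal* functions $\bar f_v$ of class $C^2$ whose gradients grow at most polynomially. They may be linear. For each $v$, list the functions $\cos(q\cdot z)$ and $\sin(q\cdot z)$ with $q\in\mathbb Q^{\mathcal N_v}$. Multiply them by positive constants to obtain $g_{v,1},g_{v,2},\dots$ with $\sum_k\|g_{v,k}\|_{C^2}<\infty$. This sum can be made arbitrarily small. Set

$$f_v=\bar f_v+\sum_{k\ge1}\theta_{v,k}\,g_{v,k}.\tag{2}$$

**Definition 2.** A property holds for *almost all dynamics* if it holds with probability one when the $\theta_{v,k}$ are independent and uniform on $[-1,1]$.

### 2.2 An Illustrative Example

**Example 1.** Let $n=5$, $T=1$ and $P=\emptyset$, with one fully eavesdropped sensor $s$. Let $f_1=f_2=0$ and
$$x_{3,1}=x_1+\sigma\nu,\qquad x_{4,1}=x_1+x_2,\qquad x_{5,1}=x_2,$$
$$y_{s,t}=x_{3,t}(2+\tanh x_{4,t})+x_{5,t}+\omega_t .$$
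The noises are centered Gaussian, with variance $1$ for $\nu$ and $\sigma_\omega^2$ for $\omega_t$. Only $y_{s,1}$ depends on $x_1$ and $x_2$. With $u=x_1+x_2$, it is Gaussian with
$$\text{mean } x_1(1+\tanh u)+u,\qquad \text{variance } \sigma^2(2+\tanh u)^2+\sigma_\omega^2 .$$

(a) If $\sigma=0$, any change in $x_1$ can be compensated by a change in $u$. Hence $\mathcal C_1(x)=\mathbb R$.

(b) If $\sigma>0$, the variance gives $u$, and the mean then gives $x_1$. Nodes 1 and 2 are both exposed.

The leakage need not fade with the noise. If $\sigma=\sigma_\omega>0$, two states with equal means and different $u$ give laws of $y_{s,1}$ whose total variation distance is positive and independent of $\sigma$. ∎

### 2.3 Related Works

The rank conditions of [1] involve selected columns of the observability matrix, and so are dual to structural output controllability. Murota and Poljak [5] studied that problem through disjoint paths in a time-expanded graph. For linear time-invariant systems such paths give only an upper bound on the generic rank.

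For deterministic nonlinear systems, generic reconstruction is the subject of delay embedding theorems [6], including the almost-everywhere version of Barański, Gutman and Śpiewak [7]. Joly [8] proved generic observability results for coupled cell networks. Berry and Sauer [9] identified bottlenecks that obstruct reconstruction from a node. Riis and Gadouleau [10] proved a max-flow min-cut theorem for networks that reuse functions over large finite alphabets. The case $R=\emptyset$ of Theorem 2 is in the spirit of these works, which do not address what process noise reveals.

Observability through the law of the outputs was studied by van Handel [11]. That noise can reveal otherwise unidentifiable quantities has been observed in gene networks [12] and in examples of nonlinear control systems [13]. We prove that this effect is generic and determine its extent on every graph.

Our proofs borrow parametric transversality, Lindström's path formula [14] and the lattice structure of minimum cuts [15]. The count in Lemma 5 is a predimension inequality of the kind introduced by Hrushovski [16] and used for generic polynomials by Koiran [17]. The main new step is Lemma 4. It passes equality of laws backward through a node, even when feedback makes the node's input depend on its own update function.

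## 3. Initial-Value Privacy of Generic Noisy Networks

The *time-expanded graph* has the vertices $(v,t)$ with $v\in V$ and $0\le t\le T$, together with the *readings* $(s,t)\in O$. Its edges are
$$(u,t-1)\to(v,t)\ \text{ for } u\in\mathcal N_v,\qquad (u,t)\to(s,t)\ \text{ for } u\in\mathcal N_s .$$
The first component of a vertex is its *label*. The *sources* form the set $S=V\times\{0\}$.

A vertex $(v,t)$ is *noisy* if $v\in R$ and $t\ge1$. A vertex is *random* if it has a noisy ancestor, and *clean* otherwise. In particular, a noisy vertex can be clean.

For a non-source vertex $a$ with label $v$, let $z_a$ be the vector of states at its parents. Its *value* is $\xi_a=f_v(z_a)$, taken before its own noise is added. For sources put $\xi_{(v,0)}=x_v$. The value of a clean vertex is a deterministic function of $x$. We say that $x$ and $x'$ *agree* on a set $Z$ of clean vertices if $\xi_Z(x)=\xi_Z(x')$.

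**Definition 3.** A *cut* is a set of **clean** vertices that contains $P\times\{0\}$ and meets every path from a source to a reading. The *frontier* $\Lambda$ consists of $P\times\{0\}$, the clean readings, and the clean vertices having a random child from which a reading can be reached.

The frontier is itself a cut.

**Theorem 1.** *For almost all dynamics, the following statements are equivalent for every choice of positive amplitudes on $R$ and all $x,x'\in\mathbb R^n$.*

*a) $x\sim x'$.*

*b) $x_P=x'_P$, and each single reading in $O$ has the same law under $x$ and $x'$.*

*c) $x$ and $x'$ agree on the frontier.*

*d) $x$ and $x'$ agree on some cut.*

Thus the part of the network that the noise has reached conceals nothing. The eavesdropper effectively has a separate noiseless sensor at every frontier vertex.

**Corollary 1.** *Let $R\subseteq R'$. For almost all dynamics, any two states that are indistinguishable with noisy set $R'$ are indistinguishable with noisy set $R$.*

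**Corollary 2.** *Let the graph on $V$ be strongly connected and aperiodic, and let $R\ne\emptyset$. Let $O=\{(s,t)\}$ with $\mathcal N_s\ne\emptyset$ and $t>2n^2$. For almost all dynamics, if $F(x)=(f_v(x_{\mathcal N_v}))_{v\in V}$ is injective, then so is $x\mapsto\operatorname{Law}(y_{s,t})$.*

The map $F$ is injective, for instance, when it is a sufficiently small perturbation (2) of an invertible linear map.

The frontier may be much larger than $n$. At typical states, a cut of minimum cardinality carries the same information. There is a unique minimum cut $K$ such that every path from $S$ to $K$ meets every minimum cut (see Appendix C). We call $K$ the *last minimum cut*.

**Theorem 2.** *Fix $x\in\mathbb R^n$. For almost all dynamics, the map $\xi_K:\mathbb R^n\to\mathbb R^K$ is a submersion at $x$, and for all $x'\in\mathbb R^n$,*
$$x'\sim x\iff \xi_K(x')=\xi_K(x).$$
*Consequently, for almost all dynamics, these statements hold at almost every $x$.*

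**Remark 1.** These results concern intrinsic privacy. They do not contradict the fact that noise can improve a differential privacy budget for a fixed number of runs.

## 4. Intrinsic Initial-Value Privacy of Individual Nodes

### 4.1 Topological conditions

**Theorem 3.** *For almost all dynamics and almost every $x$, the following hold for each $i\notin P$.*

*(i) If $(i,0)$ lies in every minimum cut, then node $i$ is exposed.*

*(ii) If $(i,0)$ lies in some but not all minimum cuts, then $\mathcal C_i(x)$ is at most countable.*

*(iii) If $(i,0)$ lies in no minimum cut, then node $i$ is hidden.*

The condition in (iii) is therefore necessary and sufficient for a node to be generically hidden. By the next proposition, the condition in (i) is necessary and sufficient for it to be generically exposed for every nominal model.

**Proposition 1.** *In case (ii), suppose that the nominal functions are $2\pi$-periodic in the state of node $i$, for example zero. Then $\mathcal C_i(x)$ is infinite for almost all dynamics and almost every $x$.*

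**Example 2.** Take the graph of Example 1 with generic dynamics.

- If $R=P=\emptyset$, the only minimum cut is $\{(s,0),(s,1)\}$. All nodes are hidden.
- If $R=\{3\}$ and $P=\emptyset$, the reading $(s,1)$ is random. The only minimum cut is $\{(s,0),(1,0),(2,0)\}$, so nodes 1 and 2 are exposed.
- If $R=\emptyset$ and $P=\{2\}$, a minimum cut consists of $(s,0)$, $(2,0)$ and either $(1,0)$ or $(s,1)$. Node 1 is in case (ii).

In the last setting, node 1 has infinitely many candidates when the nominal model is zero. When the nominal model is linear with unit weights and the perturbation is small, $\xi_{(s,1)}$ is strictly increasing in $x_1$, and node 1 is exposed. So the graph alone cannot in general decide exposure in case (ii). ∎

**Remark 2.** Give clean vertices capacity one and random vertices infinite capacity, and take $O\cup(P\times\{0\})$ as sinks. A maximum flow from $S$ needs at most $n$ augmentations. Its residual graph gives the first and last minimum cuts [15]. A source lies in some minimum cut exactly when it lies in the first, and in all of them exactly when it lies in the last.

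**Remark 3.** Under full eavesdropping, the minimum cuts are the same for all $T\ge n^2+n$. Indeed, a cut with at most $n$ vertices misses one of the first $n+1$ blocks of $n$ consecutive time layers. A path that avoids the cut and reaches a reading after time $T$ could be diverted, at the start of that block, to a reading inside it. This is impossible, so the cut remains a cut for longer horizons. Conversely, a cut for a longer horizon restricts to a cut for $T$.

For analytic dynamics, exposure also gives estimation at the parametric rate.

**Proposition 2.** *Suppose that all functions (2) extend holomorphically, with bounded gradients, to a strip $\{|\operatorname{Im}z|<r\}$. Fix the amplitudes and a closed ball $\mathcal B\subset\mathbb R^n$. For almost all dynamics there is an estimator $\hat x$ from $N$ runs such that, for almost every $x\in\mathcal B$ and every node in case (i),*
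$$\mathbb E|\hat x_i-x_i|^2\le C/N .$$
*The constant $C$ depends on the model, $\mathcal B$ and $x$, but not on $N$.*

The hypothesis holds for a linear nominal model when the constants in the $g_{v,k}$ decay fast enough. We give no uniform bound on $C$.

### 4.2 Networks with noise at every node

Assume now that $R=V$, that $T\ge n$, and that eavesdropping is full. Let $L\subseteq V$ be the set of nodes having a path to a sensor. Let $\mathsf H_P$ be the bipartite graph with left side $V\setminus P$ and right side a copy of $L\cup V_S$, in which $u$ is joined to $v$ when $u\in\mathcal N_v$.

**Corollary 3.** *In this setting, case (iii) of Theorem 3 occurs exactly when some maximum matching of $\mathsf H_P$ misses the left vertex $i$. Case (i) occurs exactly when duplicating that vertex increases the maximum matching size.*

The first condition does not require infinitely many parameters. Consider

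$$f_v(z)=\sum_{u\in\mathcal N_v}\big(A_{vu}z_u+B_{vu}z_u^2\big),\qquad v\in V\cup V_S .\tag{3}$$

**Theorem 4.** *In the same setting, fix the amplitudes and let the dynamics be (3). For Lebesgue-almost all weights $(A,B)$ and almost every $x$, a node $i\notin P$ is hidden if some maximum matching of $\mathsf H_P$ misses it. Otherwise $\mathcal C_i(x)$ is finite.*

**Remark 4.** For $B=0$, (3) is the linear model of [1]. On the graph of Example 1, nodes 1 and 2 then have candidate set $\mathbb R$ for generic $A$. Generic quadratic weights, however small, leave them only finitely many candidates.

## 5. Conclusions

For generic nonlinear networks with independent additive noise, we have shown that the output law reveals exactly the values on the frontier of the noise. At almost every state this information reduces to the values on one minimum cut, which gives topological conditions for each node under any disclosure set. A node can be hidden only by a bottleneck that the noise has not reached. Correlated noises such as those of [4], quadratic networks with only some noisy nodes, and topological conditions for exactly linear networks are not covered here.

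## Appendix A. Two Genericity Lemmas

Let $\Theta$ be the compact product space of the parameters $\theta$. The exceptional sets to which we apply Fubini's theorem are projections of $\sigma$-compact sets, and hence are measurable.

**Lemma 1.** *Let $U\subseteq\mathbb R^k$ be open, with $k\ge0$. Let $\Phi_l:\Theta\times U\to\mathbb R$ be countably many continuous functions with continuous partial derivatives in $\alpha\in U$ and in each $\theta_j$. For almost all $\theta$, the array $(\partial\Phi_l/\partial\theta_j)$ has rank at most $k$ at every common zero $\alpha$ of the $\Phi_l(\theta,\cdot)$.*

*Proof.* Choose $k+1$ functions and a set $J$ of $k+1$ coordinates of $\theta$, and freeze the other coordinates. Near a common zero where the chosen minor is nonzero, the implicit function theorem writes the zeros as $\theta_J=\gamma(\alpha)$ with $\gamma$ of class $C^1$. The image of $\gamma$ is null in $\mathbb R^{k+1}$. Countably many such neighborhoods cover these zeros, apart from the null boundary of the cube. Apply Fubini's theorem and take the union over the countably many minors. ∎

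**Lemma 2.** *Values and first partial derivatives at finitely many distinct points are linearly independent functionals on the span of $g_{v,1},g_{v,2},\dots$*

*Proof.* A linear dependence gives a finitely supported distribution whose Fourier transform vanishes at all rational frequencies. By continuity the transform vanishes everywhere, so the distribution is zero. ∎

## Appendix B. Proofs of Theorem 1 and Corollaries 1–2

Primes denote quantities computed from $x'$.

**Lemma 3.** *For almost all dynamics, the following hold for all $x$, all amplitudes and every random vertex $a$. The value $\xi_a$ is atomless, and $\mathbb P(\xi_a=\xi_c)=0$ for every ancestor $c$ with the same label as $a$.*

*Proof.* Let $b$ be a noisy ancestor of $a$ with the latest time. Let $H$ consist of $a$ and those of its ancestors that descend from $b$.

The labels in $H$ are distinct. Otherwise $H$ contains $(w,t)$ and $(w,t')$ with $t<t'$. Shifting a path from $b$ to $(w,t)$ forward by $t'-t$ would then give a later noisy ancestor of $a$. By the choice of $b$, no vertex of $H\setminus\{a\}$ is noisy.

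Collect in a vector $\alpha$ the amplitude $\sigma_b$, the value $\xi_b$, and the states at the parents of $H$ outside $H\cup\{b\}$. This vector is independent of $\nu_b$. Now regard $\alpha$ as a free parameter in $U=(0,\infty)\times\mathbb R^{k-1}$. For $c\in H$ with label $w$, we can write
$$z_c=\zeta_c(\nu_b,\alpha),\qquad \xi_c=f_w(\zeta_c(\nu_b,\alpha)).$$
Since the labels in $H$ are distinct, $\zeta_c$ does not involve the parameters of $f_w$.

We show by induction along $H$ that, for almost all $\theta$, the variable $f_w(\zeta_c(\nu_b,\alpha))$ is atomless for **every** $\alpha$. One coordinate of $\zeta_c$ is either $\xi_b+\sigma_b\nu_b$ or the value at an earlier vertex of $H$. So $\zeta_c(\nu_b,\alpha)$ is atomless for every $\alpha$.

For fixed numbers $\nu^0,\dots,\nu^{k+1}$, consider the equations
$$f_w(\zeta_c(\nu^l,\alpha))=f_w(\zeta_c(\nu^0,\alpha)),\qquad l=1,\dots,k+1 .$$
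When the $k+2$ arguments are distinct, the Jacobian in $\theta$ has rank $k+1$ by Lemma 2. By Lemma 1, for almost all $\theta$ no $\alpha$ solves the equations with distinct arguments.

Now draw the $\nu^l$ as independent copies of $\nu_b$. By Fubini's theorem, for almost all $\theta$ there is almost surely no such solution. But an atom of $f_w(\zeta_c(\nu_b,\alpha))$ for some $\alpha$ would produce one with positive probability. This completes the induction.

Hence $\xi_a$ is atomless conditionally on all noises other than $\nu_b$. An ancestor with the same label as $a$ lies outside $H$, so its value is determined by those other noises. Both claims follow. ∎

**Lemma 4.** *For almost all dynamics, the following holds for all $x,x'$, all amplitudes and every random vertex $a$. If $\xi_a$ and $\xi'_a$ have the same law, then so do the vectors $z_a$ and $z'_a$.*

*Proof.* Let $v$ be the label of $a$. For nonzero rational $\lambda$, put
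$$\Phi_\lambda(\theta,x,x',\sigma)=\mathbb E\,e^{\mathrm i\lambda\xi_a}-\mathbb E\,e^{\mathrm i\lambda\xi'_a}.$$
The values and their first derivatives are bounded by polynomials in the noises, uniformly in $\theta$ and locally uniformly in $(x,x',\sigma)$. So we may differentiate under the expectations, and Lemma 1 applies to the real and imaginary parts. For almost all $\theta$, the array $(\partial\Phi_\lambda/\partial\theta_{v,k})$ therefore has finite rank whenever the two laws coincide. Fix such a $\theta$ for which Lemma 3 also holds, and suppose that the laws coincide.

By the chain rule,
$$\frac{\partial\xi_a}{\partial\theta_{v,k}}=\sum_c J_c\,g_{v,k}(z_c).$$
Here $c$ ranges over $a$ and its non-source ancestors with label $v$. The variables $J_c$ are integrable and do not depend on $k$, and $J_a=1$. Define a finite signed measure on $\mathbb R\times\mathbb R^{\mathcal N_v}$ by
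$$\rho(E)=\sum_c\mathbb E\big[J_c\,1_E(\xi_a,z_c)\big]-\sum_c\mathbb E\big[J'_c\,1_E(\xi'_a,z'_c)\big].$$
Then
$$\frac{\partial\Phi_\lambda}{\partial\theta_{v,k}}=\mathrm i\lambda\int e^{\mathrm i\lambda y}g_{v,k}(z)\,d\rho(y,z).$$
It follows that the kernel $\hat\rho(\lambda,q)=\int e^{\mathrm i(\lambda y+q\cdot z)}d\rho$ has finite rank on rational arguments with $\lambda\neq0$.

Choose a maximal nonsingular submatrix $M=(\hat\rho(\lambda_l,q_j))_{l,j}$. Then
$$\hat\rho(\lambda,q)=\sum_{j,l}\hat\rho(\lambda,q_j)\,(M^{-1})_{jl}\,\hat\rho(\lambda_l,q),$$
first for these rational arguments and then, by continuity, for all arguments. The sum is empty if the rank is zero. By uniqueness of Fourier transforms,
$$\rho=\sum_{j,l}(M^{-1})_{jl}\;\eta_j\otimes\beta_l ,$$
where $\eta_j$ is the $y$-marginal of $e^{\mathrm iq_j\cdot z}\rho$ and $\beta_l$ is the $z$-marginal of $e^{\mathrm i\lambda_ly}\rho$.

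Each $\eta_j$ is atomless, because $\xi_a$ and $\xi'_a$ are. The graph $\mathcal G=\{(y,z):y=f_v(z)\}$ has one point over each $z$, so it is null for every $|\eta_j|\otimes|\beta_l|$. Thus the restriction of $\rho$ to $\mathcal G$ is zero.

On the other hand, for $c\ne a$ the event $(\xi_a,z_c)\in\mathcal G$ is the event $\xi_a=\xi_c$. It is null by Lemma 3, and so is its primed version. The terms with $c=a$ are carried by $\mathcal G$. Hence
$$0=\rho|_{\mathcal G}=\operatorname{Law}(\xi_a,z_a)-\operatorname{Law}(\xi'_a,z'_a).\qquad∎$$

We also need two facts about the graph.

**(F1)** *A set of clean vertices is a cut if and only if it meets every path from $S$ to $\Lambda$.* Indeed, ancestors of clean vertices are clean, and the last clean vertex of any path from a source to a reading lies in $\Lambda$. Conversely, a path ending in $\Lambda$ is a single disclosed source, ends at a reading, or extends to a reading through random vertices only.

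**(F2)** *Let $D$ be the set of clean vertices with $\xi_a\ne\xi'_a$. Every vertex of $D$ is reached from $S$ by a path inside $D$.* Indeed, a non-source vertex of $D$ has a parent in $D$.

*Proof of Theorem 1.* The implications a)⇒b) and c)⇒d) are immediate. The implication d)⇒c) follows from (F1) and (F2).

c)⇒a). Drive both systems with the same noises. Consider a random vertex from which a reading can be reached. Each of its parents is either a vertex of the same kind or a frontier vertex. By induction, all these vertices have equal values in the two systems. So the readings coincide, and also $x_P=x'_P$.

b)⇒c). The characteristic function of each noise is analytic, so its real zeros are isolated. Each noise is independent of the value to which it is added. Therefore equality of laws after adding the noise implies equality of laws before it.

In particular, $\xi_a$ and $\xi'_a$ have the same law at every reading. If this holds at a random vertex, then Lemma 4 and the same deconvolution show that it holds at each parent. Proceeding backward, it holds on $\Lambda\setminus(P\times\{0\})$. Frontier values are deterministic, so they are equal. ∎

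*Proof of Corollary 1.* A cut for $R'$ is a cut for $R$, and its values are the same in both models. Apply the equivalence of a) and d). ∎

*Proof of Corollary 2.* By Wielandt's theorem [18], any two nodes are joined by walks of every length at least $w=(n-1)^2+1$. So every vertex at time $w+1$ is random. Each of them leads to the reading, since $t\ge2w+1$.

Suppose $x\sim x'$. By Theorem 1 and the proof of c)⇒a), the two states at time $w+1$ coincide under common noise. Each update is injective, so $x=x'$. ∎

## Appendix C. Proof of Theorem 2

All vertices in this appendix are clean.

**The last minimum cut.** For a set $X$ disjoint from $\Lambda$, let $\operatorname{ch}X$ be the set of its clean children, and put
$$\partial X=(S\cup\operatorname{ch}X)\setminus X .$$
By (F1), $\partial X$ is a cut. Conversely, for a cut $Z$, let $X(Z)$ be the set of vertices reached from $S$ by paths avoiding $Z$. Then $X(Z)$ misses $\Lambda$, and $\partial X(Z)\subseteq Z$. So the minimum of $|\partial X|$ is the minimum cut size, and each minimum cut $Z$ equals $\partial X(Z)$.

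The function $|\partial X|=|S\cup X\cup\operatorname{ch}X|-|X|$ is submodular. Its minimizers are therefore closed under union. Let $X^*$ be the largest one, and set $K=\partial X^*$.

For every minimum cut $Z$ we have $X(Z)\subseteq X^*$. Hence $K$ misses $X(Z)$, which means that every path from $S$ to $K$ meets $Z$. If a minimum cut $K'$ has the same property, then $X(K)$ and $X(K')$ contain each other, so $K'=K$.

**A counting lemma.** Fix $x$. A *symbol* is a pair $(v,r)$ consisting of a label and a real number. It is *free* unless $v\in V$ and $r=x_v$. A *relation* is a pair $(v,z)$ with $z\in\mathbb R^{\mathcal N_v}$. It has an output slot holding the symbol $(v,f_v(z))$, and for each $u\in\mathcal N_v$ an input slot holding $(u,z_u)$.

**Lemma 5.** *For almost all dynamics, any $p$ distinct relations together hold at least $p$ distinct free symbols.*

*Proof.* Suppose they hold $k<p$ free symbols, and let $\alpha\in\mathbb R^k$ list their numerical parts. Record which symbol occupies each slot. This gives one of countably many systems
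$$f_{v_l}(z_l(\alpha))=r_l(\alpha),\qquad l=1,\dots,p,$$
in which each entry of $z_l$, and each $r_l$, is a coordinate of $\alpha$ or of $x$. At the given solution the relations are distinct, so the Jacobian in $\theta$ has rank $p$ by Lemma 2. Lemma 1 excludes this for almost all $\theta$. ∎

**Lemma 6.** *Assume the conclusion of Lemma 5. Let $x'$ agree with $x$ on $\Lambda$, and let $D$ be as in (F2). Then $|\partial D|\le|\partial X|$ for every $X\subseteq D$.*

*Proof.* An *equation* is a pair $(a,z)$ with $a\notin S$ and $z\in\{z_a,z'_a\}$. A *variable* is a pair $(a,r)$ with $r\in\{\xi_a,\xi'_a\}$, excluding the pairs $(a,\xi_a)$ with $a\in S$. Replacing a vertex by its label turns equations into relations and variables into symbols.

By Lemma 5 and Hall's theorem, the relations that occur can be assigned distinct free symbols that they hold. For each relation, fix one slot holding its assigned symbol. Assign to each equation the variable in the slot fixed for its relation. This is indeed a variable, because its symbol is free.

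The assignment is injective. Two equations with the same assigned variable have the same assigned symbol, hence the same relation and slot. The vertex in that slot then fixes their time. Thus any set of equations involves at least as many variables as it has members.

Let $U=D\setminus(X\cup\partial X)$ and $W=\partial D\setminus\partial X$. Every vertex of $U\cup W$ is a non-source with a parent in $D$ and no parent in $X$. Let $p$ be the number of non-source vertices. Take the $p$ equations $(a,z_a)$, together with the equations $(a,z'_a)$ for $a\in U\cup W$. These equations are distinct. They involve only the $p$ variables $(a,\xi_a)$ and the variables $(a,\xi'_a)$ with $a\in D\setminus X$. Hence
$$|U|+|W|\le|D\setminus X|=|U|+|D\cap\partial X| .$$
Since $\partial D$ is disjoint from $D$, we obtain
$$|\partial D|=|W|+|\partial D\cap\partial X|\le|D\cap\partial X|+|\partial X\setminus D|=|\partial X| .\qquad∎$$

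**Lemma 7.** *Let $I\subseteq S$ be joined to $K$ by $|I|=|K|$ vertex-disjoint paths. For almost all dynamics, $\partial\xi_K/\partial x_I$ is nonsingular at $x$.*

*Proof.* Let $\mathcal A$ be the set of relations on the trajectory of $x$. Every free symbol they hold is the output of one of them. By Lemma 5, their outputs are therefore distinct and free.

We claim that distinct non-source vertices with the same label, both reachable from $S$, have distinct arguments. Suppose $z_{(v,t)}=z_{(v,t')}$ with $t<t'$. Take a path from a source $(u,0)$ to $(v,t)$, and its shift by $t'-t$. Equal arguments give equal values at the parents. Equal values at non-sources with the same label give equal arguments, since outputs are distinct. Going backward along the two paths yields $\xi_{(u,t'-t)}=x_u$. This contradicts the freeness of outputs and proves the claim.

Consider the $e$ edges between vertices reachable from $S$. To an edge from label $u$ into a vertex $a$ with label $v$, attach the weight $\partial_uf_v(z_a)$. Lindström's formula [14] expresses the determinant as the signed sum, over systems of disjoint paths from $I$ to $K$, of the products of their edge weights. Distinct systems give distinct monomials. So the determinant is a nonzero polynomial $\Delta$ in the $e$ weights.

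If $\Delta$ is constant, we are done. Otherwise its zero set is covered by countably many smoothly parametrized hypersurfaces. Indeed, at each zero some derivative of $\Delta$, possibly of order zero, vanishes and has nonzero gradient.

Take as unknowns the $|\mathcal A|$ free symbols and the $e-1$ parameters of a point on such a hypersurface. Impose the $|\mathcal A|$ relations, as in Lemma 5, and the $e$ equations saying that the edge weights equal that point. If the determinant vanishes, one of these countably many systems has a solution. By the claim and Lemma 2, its Jacobian in $\theta$ has rank $|\mathcal A|+e$ there. This exceeds the number of unknowns, so Lemma 1 excludes it for almost all $\theta$. ∎

*Proof of Theorem 2.* Agreement on $K$ implies $x'\sim x$ by Theorem 1. Conversely, let $x'\sim x$. By Theorem 1, $D$ misses $\Lambda$. Submodularity and Lemma 6 give
$$|\partial(D\cup X^*)|\le|\partial X^*|+|\partial D|-|\partial(D\cap X^*)|\le|\partial X^*| .$$
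The maximality of $X^*$ forces $D\subseteq X^*$. Hence $D$ misses $K$.

By Menger's theorem there are $|K|$ disjoint paths from $S$ to $\Lambda$, and each meets $K$ exactly once. Lemma 7 then gives the submersion property. The last assertion follows from Fubini's theorem. ∎

## Appendix D. Proofs of Theorem 3, Proposition 1 and Corollary 3

*Proof of Theorem 3.* (i) Here $(i,0)\in K$, so $x_i$ is a coordinate of $\xi_K(x)$. Apply Theorem 2.

(ii) Let $Z$ be a minimum cut containing $(i,0)$. Every path from $S$ to $K$ meets $Z$. Running the recursion from prescribed values on $Z$ therefore gives a $C^1$ map $\Psi:\mathbb R^Z\to\mathbb R^K$ with $\xi_K=\Psi\circ\xi_Z$.

Since $|Z|=|K|$, Sard's theorem shows that the critical values of $\Psi$ form a null set. As $\xi_K$ is a submersion almost everywhere, $\xi_K(x)$ is a regular value for almost every $x$. Its preimage under $\Psi$ is then discrete, hence countable. This preimage contains $\xi_Z(x')$ for every $x'\sim x$, and $x'_i$ is a coordinate of $\xi_Z(x')$.

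(iii) After deleting $(i,0)$, separating the remaining sources from $\Lambda$ still requires $|K|$ vertices. Otherwise $(i,0)$ would belong to a minimum cut. By Menger's theorem, $K$ is joined by disjoint paths to a set $I$ of $|K|$ sources that excludes $(i,0)$. By Lemma 7 and the implicit function theorem, every small change in $x_i$ can be compensated in $x_I$ so that $\xi_K$ is unchanged. Theorem 2 completes the proof. ∎

*Proof of Proposition 1.* All frequencies in (2) are rational. So, as $k\to\infty$, shifting the state of node $i$ by $2\pi k!$ changes each $f_v$ by an amount tending uniformly to zero. Since $(i,0)\notin K$, it follows that
$$\xi_K(\,\cdot+2\pi k!\,e_i)\to\xi_K$$
locally uniformly. On a small $|K|$-dimensional disc centered at $x$, the submersion $\xi_K$ is a diffeomorphism onto its image. By stability of the Brouwer degree, for all large $k$ the shifted map takes the value $\xi_K(x)$ on that disc. This gives states $x'\sim x$ with $x'_i\to\infty$. ∎

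*Proof of Corollary 3.* The clean vertices on paths from sources to readings are sources, readings at time $0$, and vertices $(v,1)$ with $v\in L$. Since $T\ge n$, every such $(v,1)$ leads to a reading. So the minimum cuts are the unions of $P\times\{0\}$ with the minimum vertex covers of $\mathsf H_P$.

A vertex lies in no minimum cover exactly when deleting it leaves the cover number unchanged. It lies in every minimum cover exactly when duplicating it raises the cover number. By König's theorem, the cover number equals the maximum matching size. ∎

## Appendix E. Proof of Proposition 2

Enumerate the rationals as $\lambda_1,\lambda_2,\dots$ and define the continuous $\ell^2$-valued map
$$\Phi(x)=\Big(x_P,\ \big(2^{-j}\,\mathbb E\,e^{\mathrm i\lambda_jy_o}\big)_{j\ge1,\,o\in O}\Big).$$
By Theorem 1, $\Phi(x)=\Phi(x')$ is equivalent to $x\sim x'$. Running (1) from prescribed values on $K$ gives a factorization $\Phi=\Psi\circ\xi_K$.

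Each coordinate of $\Psi$ is real analytic. Indeed, by the gradient bounds, a small complex change of the values on $K$ causes only a small change downstream, uniformly in the noises. So $d\Psi$ has its maximal rank outside a closed null set. For almost every $x$, the point $\xi_K(x)$ lies outside that set and Theorem 2 holds at $x$.

If this rank were less than $|K|$, then $\Psi$ would be constant on a nontrivial curve through $\xi_K(x)$. Lifting the curve through the submersion $\xi_K$ would contradict Theorem 2. Thus finitely many coordinates of $\Psi$ form an immersion at $\xi_K(x)$. This bounds $\|\Phi(x')-\Phi(x)\|$ from below when $\xi_K(x')$ is near $\xi_K(x)$. Theorem 2 and compactness handle the remaining $x'\in\mathcal B$. We obtain
$$\|\xi_K(x')-\xi_K(x)\|\le C_0\|\Phi(x')-\Phi(x)\|,\qquad x'\in\mathcal B .$$

The empirical version $\hat\Phi$ from $N$ runs satisfies $\mathbb E\|\hat\Phi-\Phi(x)\|^2\le|O|/N$. Let $\hat x$ be a measurable minimizer of $\|\Phi(\cdot)-\hat\Phi\|$ over $\mathcal B$. Then $\|\Phi(\hat x)-\Phi(x)\|\le2\|\hat\Phi-\Phi(x)\|$. The claim follows with $C=4C_0^2|O|$. ∎

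## Appendix F. Proof of Theorem 4

Let $\mu=(\xi_{(u,1)})_{u\in L}=F_L(x)$. The cumulants of the readings at times $1,\dots,T$ are polynomials in $\mu$ and the weights.

**Step 1.** *There is a vector $M$ of $|L|$ such cumulants for which $\det(\partial M/\partial\mu)$, evaluated at $\mu=F_L(x)$, is a nonzero polynomial in $(A,B,x)$.*

For each $u\in L$, keep one outgoing edge on a shortest path to a sensor, and set all other weights to zero. The remaining edges form a forest. Take $x=0$, so that $F_L(x)=0$.

Let $L_{s,t}$ be the set of nodes whose forest path ends at $s$ and has $t$ edges, where $1\le t\le n$. These sets partition $L$, and $y_{s,t}$ depends on $\mu$ only through $\mu_{L_{s,t}}$. We choose $|L_{s,t}|$ cumulants of $y_{s,t}$, which makes the Jacobian block diagonal. It suffices to make each block determinant a nonzero polynomial in the forest weights. Different weights may be used to check different blocks.

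Fix $(s,t)$. On the edge leaving $u\in L_{s,t}$, use the function $\beta_u(z^2+2\gamma_uz)$. On all other forest edges, use the identity. Writing $\eta_u=\sigma_{u,1}\nu_{u,1}$, we get
$$y_{s,t}=\sum_{u\in L_{s,t}}\beta_u(\mu_u+\gamma_u+\eta_u)^2+\zeta ,$$
where $\zeta$ is independent of these $\eta_u$ and does not involve $\mu$. Let $\kappa_k$ denote the $k$-th cumulant, and put $p_{u,k}(\gamma)=\kappa_k\big((\gamma+\eta_u)^2\big)$. At $\mu=0$,
$$\frac{\partial\kappa_k(y_{s,t})}{\partial\mu_u}=\beta_u^k\,p'_{u,k}(\gamma_u).$$

For each $u$, the polynomial $p_{u,k}$ is nonconstant for infinitely many $k$. There are two cases.

- If $\eta_u$ is Gaussian with mean $m$ and variance $\tau^2>0$, then
$$p_{u,k}(\gamma)=2^{k-1}(k-1)!\,\tau^{2k}\big(1+k(\gamma+m)^2/\tau^2\big).$$
- Otherwise, note that for $k\ge2$ the coefficient of $\gamma^k$ in $p_{u,k}$ is $2^k\kappa_k(\eta_u)$. If only finitely many of these were nonzero, the analytic characteristic function of $\eta_u$ would be the exponential of a polynomial. By Marcinkiewicz's theorem [19], such a polynomial has degree at most two. This is impossible for an atomless non-Gaussian variable.

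Choose distinct integers $k_u$ and numbers $\gamma_u$ with $p'_{u,k_u}(\gamma_u)\ne0$, and use the cumulants of these orders. In the block determinant, the monomial $\prod_u\beta_u^{k_u}$ comes from exactly one permutation and has a nonzero coefficient. This proves Step 1.

**Step 2.** Define the polynomial maps
$$G(x)=\big(x_P,\ (f_s(x_{\mathcal N_s}))_{s},\ F_L(x)\big),\qquad H(x)=\big(x_P,\ (f_s(x_{\mathcal N_s}))_{s},\ M(F_L(x))\big).$$
They satisfy
$$G(x')=G(x)\ \Longrightarrow\ x'\sim x\ \Longrightarrow\ H(x')=H(x).$$
By Step 1, $\ker dH=\ker dG$ for almost all $(A,B,x)$.

The entries $A_{vu}+2B_{vu}x_u$ of $dG$ vary independently. So, after removing the disclosed coordinates, the generic rank of any set of columns is its maximum matching size in $\mathsf H_P$. Hence $\ker dG$ generically contains a vector with nonzero $i$-th entry exactly when some maximum matching misses $i$.

If there is such a matching, the constant rank theorem shows that $x'_i$ fills an interval around $x_i$ on the fiber of $G$. Node $i$ is hidden.

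Otherwise, for almost all weights, $dx_i$ lies in the row space of $dH$ at generic $x$. By the Jacobian criterion for algebraic dependence, there is an identity
$$\sum_{j=0}^{d}q_j(H(x))\,x_i^j=0$$
with polynomials $q_j$, $d\ge1$ and $q_d\circ H\not\equiv0$. Whenever $q_d(H(x))\ne0$, every element of $\mathcal C_i(x)$ is a root of one polynomial of degree $d$. So $\mathcal C_i(x)$ is finite for almost every $x$. ∎
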